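\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,array,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\DC}{DC}
\DeclareMathOperator{\dcov}{dcov}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\Large\bfseries Fairness Inheritance for Norm-Bounded ReLU Heads:\\
Sharp Distance-Covariance Bounds via Operator Moduli of Continuity}
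\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair representations are meant to be reused by predictors trained without regard to fairness. Distance covariance is a convenient penalty for learning them, but its standard inheritance guarantee covers heads in a reproducing-kernel Hilbert space, whereas the heads fitted in practice are neural networks. We determine how much fairness is inherited by ReLU heads with $L$ hidden layers, arbitrary width, and path norm at most one. Suppose a representation in $[-1,1]^p$ has normalized distance covariance at most $p^{-D}$ with a binary sensitive attribute, where $D$ is large. Then every such head has a group mean gap of $O_L((\log\log D)^{L-1}/D)$. When $p\ge D^{9L}$, this order is attained, and no kernel penalty bounded by one guarantees a smaller order. The upper bound extends to class-conditional fairness, and under Euclidean normalization it does not depend on the dimension. In fixed dimension $p\ge3$, the optimal H\"older exponent is $2/p$ at every depth. The high-dimensional results rest on a sharp approximation theorem: in the worst case over width and dimension, the error of approximating these networks by polynomials of degree $D$ has order exactly $(\log\log D)^{L-1}/D$.
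\end{abstract}

\section{Introduction}

A representation used in lending, hiring, or healthcare often outlives the predictor with which it was trained. Fair representation learning aims to make such reuse safe by removing sensitive information from the features themselves \citep{zemel,madras}. If the features are exactly independent of the sensitive attribute, every later predictor is fair. Training only makes some measure of dependence small, however, and a newly fitted network can recover information that the original model appeared to have removed \citep{elazar}. The value of a dependence penalty therefore rests on what a small value implies for the predictors that will actually be fitted.

\citet{shi} study this question for distance covariance in their Deep Fair Learning (DFL) framework. They show that the group disparity of a head is at most a multiple of the distance covariance times the head's norm in a particular reproducing-kernel Hilbert space (RKHS). Their retraining experiments use one-hidden-layer networks, and they note that these experiments do not evaluate the bound. The gap between the two classes is substantial. In dimension three or more, even a single ReLU unit lies outside that RKHS.

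Two standard routes around this difficulty lose too much. Treating the head as an arbitrary Lipschitz function gives bounds that deteriorate with the dimension, and DFL is run in dimensions up to $2304$. Replacing each activation by a polynomial avoids that problem, but the degrees multiply across layers. Accuracy $\varepsilon$ then costs degree of order $\varepsilon^{-L}$ for $L$ hidden layers \citep{goel}.

We show that the correct degree is of order $\varepsilon^{-1}(\log\log\varepsilon^{-1})^{L-1}$, and we use this to find the sharp inheritance law for norm-bounded ReLU heads. The proof evaluates the network on matrices. Its polynomial approximation error is controlled by its sensitivity to matrix perturbations, and on matrices ReLU fails to be Lipschitz by exactly an iterated logarithm. Conversely, we turn the matrices witnessing this failure into random inputs for an ordinary network. Table~\ref{tab:compare} compares the resulting guarantees with earlier ones.

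\paragraph{Contributions.}
\begin{enumerate}
\item We find the exact order of polynomial approximation for ReLU networks of fixed depth and bounded path norm, in the worst case over width and dimension. A kernel version of the upper bound also improves the known guarantee for learning such networks by kernel methods.
\item We prove that small distance covariance controls the disparity of all these networks simultaneously. The guarantee has versions for independence, separation, and vector-valued sensitive attributes. Under Euclidean normalization it is free of the dimension.
\item For representations in a cube of sufficiently high dimension, we prove a matching lower bound at every depth. It holds for every normalized kernel, so no fixed MMD or HSIC penalty improves on the order guaranteed by distance covariance.
\item In fixed dimension $p\ge3$, we show that the worst-case disparity has order $\dcov^{2/p}$, uniformly in depth.
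\end{enumerate}

\begin{table}[htbp]
\centering
\caption{Guarantees for replacement heads. Here $\eta$ is the normalized distance covariance and $D=\log(1/\eta)/\log p$. The ranges of validity are stated in Section~\ref{sec:theory}.}
\label{tab:compare}
\footnotesize
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.25\linewidth}>{\raggedright\arraybackslash}p{.19\linewidth}>{\raggedright\arraybackslash}p{.20\linewidth}>{\raggedright\arraybackslash}p{.27\linewidth}@{}}
\toprule
\textbf{Result} & \textbf{Representation} & \textbf{Heads} & \textbf{Guarantee}\\
\midrule
\citet{gitiaux} & Gaussian noise added & all & estimable certificate\\
\citet{fare} & finitely many values & all & finite-sample certificate\\
\citet{shi} & bounded & RKHS ball & $O(\eta)$\\
\midrule
This paper & cube, large $p$ & norm-bounded ReLU & $\Theta_L((\log\log D)^{L-1}/D)$\\
This paper & ball, large $p$ & norm-bounded ReLU & $(\log(1/\eta))^{-1+o(1)}$\\
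This paper & fixed $p\ge3$ & norm-bounded ReLU & $\Theta_p(\eta^{2/p})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\paragraph{Guarantees for downstream reuse.}
Total variation between the group distributions bounds the disparity of every bounded head \citep{madras}. It can be certified from data when the encoder adds noise \citep{gitiaux} or has finite range \citep{fare}. Kernel penalties need no such restriction and directly control heads in the corresponding RKHS. The bound of \citet{shi} is of this kind. We keep their penalty and enlarge the class of heads.

\paragraph{Comparisons between probability metrics.}
For a binary attribute, distance covariance is a multiple of the energy distance between the groups \citep{szekely,sejdinovic}. On bounded sets, energy distance controls the Wasserstein distance with a dimension-dependent exponent \citep{hertrich,modeste}. Sliced distances behave similarly \citep{nilesweed}. These comparisons cover all Lipschitz heads, for which no dimension-free bound exists (Remark~\ref{rem:lip}).

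\paragraph{Polynomial and kernel approximation of networks.}
Path-norm classes are studied by \citet{neyshabur}, and related deep variation spaces by \citet{nakhleh}. \citet{sss} place approximations of single neurons in the RKHS of a geometric-series kernel, which we also use. \citet{zhang} and \citet{goel} extend that approach to several layers by composition. For ReLU networks the latter obtain a norm bound exponential in $\varepsilon^{-L}$. A related improvement appears in quantum computation, where multilevel methods estimate nested expectations with $\widetilde O(1/\varepsilon)$ queries \citep{blanchet}. Our argument is different and identifies the exact correction to $1/\varepsilon$.

\paragraph{Functions of matrices.}
The absolute value is not Lipschitz in operator norm \citep{mcintosh,kato,davies}. \citet{ap11} found its exact modulus of continuity, and \citet{ap10} showed that second differences suffer no logarithmic loss. Our upper bound uses both facts. Our lower bound uses the Hilbert-matrix example from this literature, the symmetrization method of \citet{minsky}, and the pattern-matrix method of \citet{sherstov}. To our knowledge, the two reductions between operator moduli and approximation of scalar networks are new.

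\section{Fair representations and neural heads}

Let $R$ be a representation with values in a compact set $S\subset\R^p$, and suppose $\|r\|\le B$ on $S$. Unmarked norms are Euclidean for vectors and operator norms for matrices. Unless stated otherwise, the sensitive attribute $Z$ is binary, with $q_z=\PP(Z=z)>0$, and $\mu_z$ is the law of $R$ given $Z=z$. The disparity of a head $h:S\to\R$ is
\[
\Gamma(h)=\big|\E[h(R)\mid Z=1]-\E[h(R)\mid Z=0]\big|.
\]
We make no assumption about how $R$ was learned. The letters $c$ and $C$ denote positive universal constants that may change between lines. Subscripts indicate any dependence on parameters.

\subsection{Distance covariance as a kernel discrepancy}

For a positive semidefinite kernel $k$ with RKHS $\HH_k$ and a signed measure $\xi$, write
\[
\|\xi\|_k=\Big(\iint k\,d\xi\,d\xi\Big)^{1/2}=\sup_{\|g\|_{\HH_k}\le1}\int g\,d\xi .
\]
Let $\kappa(r,r')=\frac12(\|r\|+\|r'\|-\|r-r'\|)$ be the distance kernel. The squared distance covariance is $\DC(Z,R)=4\|P_{Z,R}-P_Z\otimes P_R\|^2_{\kappa\otimes\kappa}$ \citep{sejdinovic}, and $\dcov=\sqrt{\DC}$. For binary $Z$, the \emph{normalized distance covariance} is
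\begin{equation}\label{eq:eta}
\eta(Z,R)=\frac{\dcov(Z,R)}{2q_0q_1\sqrt B}=\|\mu_1-\mu_0\|_{\kappa/B}.
\end{equation}
It is unchanged when $R$ and $B$ are rescaled together, and the kernel $\kappa/B$ is at most one on the diagonal.

\subsection{Norm-bounded ReLU heads}

\begin{definition}[Head classes]\label{def:heads}
Fix $\Lambda\ge2$. Let $\cH_0$ be a set of affine functions $u(r)=\langle w,r\rangle+b$ with $|u|\le1$ on $S$ and $B\|w\|\le\Lambda$. For $l\ge1$, let
\[
\cH_l=\Big\{b+\sum_{j=1}^m a_j(h_j)_+:\ m\ge1,\ h_j\in\cH_{l-1},\ |b|+\sum_j|a_j|\le1\Big\},
\]
where $t_+=\max\{t,0\}$. We single out two cases, both with $p\ge2$.
\begin{itemize}
\item The \emph{cube model} has $S=[-1,1]^p$, $\cH_0=\{u:\|w\|_1+|b|\le1\}$, $B=\sqrt p$ and $\Lambda=p$.
\item The \emph{ball model} has $S=\{r:\|r\|\le1\}$, $\cH_0=\{u:\|w\|+|b|\le1\}$, $B=1$ and $\Lambda=2$.
\end{itemize}
\end{definition}

Members of $\cH_L$ have $L$ hidden layers of arbitrary width and are bounded by one on $S$. The cube model matches the coordinatewise clipping used in DFL. In that model, any $L$-hidden-layer ReLU network with $\ell_1$ path norm at most $W$, biases included, belongs to $W\cH_L$ by positive homogeneity. All bounds on $\Gamma$ below scale linearly in $W$.

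The rates are expressed through
\[
\tau(D)=\log\log(D+16),\qquad \omega_L(D)=\frac{\tau(D)^{L-1}}{D},\qquad D\ge1,\quad L\ge1 .
\]
Note that $1\le\tau(D)\le2D$.

\section{Theoretical analysis}\label{sec:theory}

We first approximate deep heads by polynomials and by RKHS functions. We then convert the approximation into fairness guarantees and show when these cannot be improved. The proofs are in the Appendix.

\subsection{Approximation of deep heads}

Let $k_0(r,r')=(2-\langle r,r'\rangle/B^2)^{-1}$.

\begin{theorem}[Sharp approximation]\label{thm:approx}
Let $L\ge1$ and $D\ge1$.
\begin{enumerate}
\item[(i)] For every $h\in\cH_L$ there is a polynomial $P$ of total degree at most $D$ with $\sup_S|h-P|\le C^L\omega_L(D)$.
\item[(ii)] For every $h\in\cH_L$ there is $g\in\HH_{k_0}$ with $\|g\|_{\HH_{k_0}}\le(3\Lambda)^D$ and $\sup_S|h-g|\le C^L\omega_L(D)$.
\item[(iii)] For every integer $D\ge D_L$, the cube model with $p=D^{4L}$ contains a head $f\in\cH_L$ such that
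\[
\max_{x\in\{-1,1\}^p}|f(x)-P(x)|\ge c_L\,\omega_L(D)
\]
for every polynomial $P$ of degree at most $D$.
\end{enumerate}
\end{theorem}

For $L=1$ the rate is the classical $1/D$ of Jackson and Bernstein. Each further layer leaves the power of $D$ unchanged and costs exactly one factor of $\log\log D$. Part (ii) also has a consequence for learning.

\begin{corollary}[Kernel learning]\label{cor:learn}
In the ball model, consider $n$ i.i.d.\ observations from any distribution and a convex loss that is $1$-Lipschitz in the prediction and integrable at zero. Empirical risk minimization over the ball of radius $6^D$ in $\HH_{k_0}$ has expected excess risk at most $C^L\omega_L(D)+C6^D/\sqrt n$ relative to $\cH_L$. In particular, for small $\varepsilon$, excess risk $\varepsilon$ is reached by a convex program with
\[
n=\exp\big\{C_L\,\varepsilon^{-1}(\log\log\varepsilon^{-1})^{L-1}\big\}
\]
observations, whatever the width and dimension.
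\end{corollary}

Composing one-dimensional approximations gives $\varepsilon^{-L}$ in this exponent.

\subsection{Fairness inheritance for neural heads}

\begin{theorem}[Inheritance: independence]\label{thm:inherit}
There is a universal constant $C_0$ such that, for all $L\ge1$ and $D\ge1$,
\[
\eta(Z,R)\le\Lambda^{-D}\quad\Longrightarrow\quad
\sup_{h\in\cH_L}\Gamma(h)\le\varepsilon_L(D):=C_0^L\,\omega_L(D).
\]
\end{theorem}

The bound is uniform over $\cH_L$, so it covers a head from this class however it was fitted, including one chosen to maximize disparity. In the ball model, with $\eta=\eta(Z,R)$ small, it reads
\begin{equation}\label{eq:ball}
\sup_{h\in\cH_L}\Gamma(h)\le C^L\,\frac{(\log\log\log(1/\eta))^{L-1}}{\log(1/\eta)}
\qquad\text{in every dimension.}
\end{equation}

\begin{remark}[Lipschitz continuity is not enough]\label{rem:lip}
For even $p$, let $\mu_0$ and $\mu_1$ be uniform on complementary halves of the standard basis of $\R^p$. Then $\eta^2=2\sqrt2/p$, while the distance to the support of $\mu_0$ is a $1$-Lipschitz head with disparity $\sqrt2$. Thus \eqref{eq:ball} has no analogue for Lipschitz heads.
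\end{remark}

\begin{corollary}[Separation, general attributes, and decisions]\label{cor:ext}
Let $h\in\cH_L$ and $D\ge1$.
\begin{enumerate}
\item[(a)] Let $Y$ take finitely many values, let $q_{z|y}=\PP(Z=z\mid Y=y)>0$, and let $\DC(Z,R\mid Y)=\sum_y\pi_y\DC(Z,R\mid Y=y)$ with weights $\pi_y>0$. For each class $y$ with $\DC(Z,R\mid Y)\le4\pi_yB\,q_{0|y}^2q_{1|y}^2\Lambda^{-2D}$,
\[
\big|\E[h(R)\mid Z=1,Y=y]-\E[h(R)\mid Z=0,Y=y]\big|\le\varepsilon_L(D).
\]
\item[(b)] Let $Z$ be any random vector with $\|Z\|\le1$. If $\dcov(Z,R)\le2\sqrt B\Lambda^{-D}$, then $|\Cov(u(Z),h(R))|\le\varepsilon_L(D)$ for every $u$ with $\|u\|_{\HH_\kappa}\le1$.
\item[(c)] If $Z$ is binary and $\eta(Z,R)\le\Lambda^{-D}$, then for all $t\in[-1,1]$ and $\gamma\in(0,1]$,
\[
|\mu_1(h>t)-\mu_0(h>t)|\le\mu_0(|h-t|\le\gamma)+6\,\varepsilon_{L+1}(D)/\gamma .
\]
\end{enumerate}
\end{corollary}

Part (c) bounds the demographic-parity gap of a thresholded head when little mass lies near the threshold. Applied within classes, it bounds the true- and false-positive-rate gaps in the same way.

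\subsection{Optimality among kernel penalties}

For a kernel $k$ on $S$, define the worst inherited disparity by
\[
\Omega_{p,L}(\eta;k)=\sup\big\{\Gamma(h):\ h\in\cH_L,\ \|\mu_1-\mu_0\|_k\le\eta\big\},
\]
where $\mu_0$ and $\mu_1$ range over probability measures on $S$. By \eqref{eq:eta}, distance covariance corresponds to $\Omega_{p,L}(\eta):=\Omega_{p,L}(\eta;\kappa/B)$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $L\ge1$.
\begin{enumerate}
\item[(i)] In the cube model, let $D\ge D_L$ and $p\ge D^{9L}$. Every kernel with $\sup_Sk(r,r)\le1$ satisfies $\Omega_{p,L}(p^{-D};k)\ge c_L\omega_L(D)$. Consequently, with the infimum taken over all such kernels,
\[
\Omega_{p,L}(p^{-D})\ \asymp_L\ \inf_k\Omega_{p,L}(p^{-D};k)\ \asymp_L\ \frac{(\log\log D)^{L-1}}{D}.
\]
\item[(ii)] In the ball model, $\Omega_{p,L}(\eta)\ge c/\log(1/\eta)$ whenever $0<\eta\le c$ and $p\ge C\log(1/\eta)$.
\end{enumerate}
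\end{theorem}

In the range of part (i), a guarantee of disparity $\varepsilon$ requires, and follows from, dependence of size
\[
p^{-\Theta_L(\varepsilon^{-1}(\log\log\varepsilon^{-1})^{L-1})}.
\]
A polynomial rate $\eta=n^{-a}$ for a learned encoder corresponds to $D=a\log n/\log p$. By itself, such a rate therefore yields only logarithmic fairness for neural heads, and replacing the kernel by another fixed kernel does not help. Part (ii) shows that \eqref{eq:ball} is sharp for one hidden layer, and sharp up to its triple-logarithmic factor at other depths.

\begin{remark}[Ordinary retraining]
The unfair head need not be adversarial. Given a pair $(\mu_0,\mu_1)$ and a head $h$ from Theorem~\ref{thm:lower}, let a binary label satisfy $\PP(Y=1\mid R,Z)=(1+e^{-h(R)})^{-1}$. Then $h$ is the logit that minimizes the population cross-entropy.
\end{remark}

\subsection{Representations of fixed dimension}

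When the dimension is fixed and $\eta\to0$, the logarithmic law gives way to a power law.

\begin{theorem}[Optimal exponent]\label{thm:fixed}
In either model, for $p\ge3$, $L\ge1$ and $0<\eta\le1$,
\[
c_p\,\eta^{2/p}\le\Omega_{p,L}(\eta)\le C_p\,\eta^{2/p}.
\]
The constants do not depend on $L$, and the lower bound is attained by the head $(r_1)_+$.
\end{theorem}

An RKHS head has disparity $O(\eta)$. The theorem thus confirms that $(r_1)_+$ is not the restriction to $S$ of a member of $\HH_\kappa$ when $p\ge3$.

\section{Conclusion}

Small distance covariance passes fairness on to every ReLU head of bounded norm and depth, regardless of width. For representations in a high-dimensional cube, we have found the exact order of this guarantee and shown that it is the best available from any fixed normalized kernel. The order is determined by the operator modulus of continuity of the activation.

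The results describe the worst case over representations. They do not assert that DFL training produces the extremal examples, and the constants are not intended as numerical certificates. In the ball model with $L\ge2$, a triple-logarithmic factor still separates our upper and lower bounds.

\appendix
\section*{Appendix}

\section{Upper bounds for approximation}

\subsection{Two matrix inequalities}

Functions of Hermitian matrices are defined by the spectral theorem. We use the following theorem of \citet{ap11}: for distinct Hermitian matrices $A,A'$ of any size,
\begin{equation}\label{eq:AP}
\big\||A|-|A'|\big\|\le C\,\|A-A'\|\log\Big(2+\log\frac{\|A\|+\|A'\|}{\|A-A'\|}\Big).
\end{equation}

\begin{lemma}\label{lem:matrix}
There is a universal $C_1\ge1$ such that the following hold for $D\ge1$ and Hermitian $A,A',E$.
\begin{enumerate}
\item[(a)] If $\|A\|,\|A'\|\le3$, $\|A-A'\|\le\delta$ and $\delta\ge D^{-2}$, then $\|A_+-A'_+\|\le C_1\tau(D)\delta$.
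\item[(b)] $\|(A+E)_+-2A_++(A-E)_+\|\le2\|E\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x_+=(x+|x|)/2$. In (a) we may assume $\delta\le6$. The function $t\log(2+\log(6/t))$ is increasing on $(0,6]$, and $\log(2+\log(6D^2))\le C\tau(D)$. Hence (a) follows from \eqref{eq:AP}.

Part (b) is, up to its constant, a special case of a result of \citet{ap10}. For a direct proof, write
\[
|x|=\frac2\pi\int_0^\infty g_t(x)\,dt,\qquad g_t(x)=\frac{x^2}{x^2+t^2}=1-t\operatorname{Im}(x-it)^{-1}.
\]
We have $0\le g_t\le1$, and the second derivative of $s\mapsto(A+sE-it)^{-1}$ has norm at most $2\|E\|^2/t^3$. Therefore
\[
\|g_t(A+E)-2g_t(A)+g_t(A-E)\|\le2\min\{1,\|E\|^2/t^2\}.
\]
The right side integrates to $4\|E\|$, which gives (b) with constant $4/\pi$.
\end{proof}

\subsection{Spectral tails of a network}

Let $\rho$ be a finitely supported probability measure on $S$. On the finite-dimensional complex space $L^2(\rho)$, let $M_h$ denote multiplication by $h$ and let $\mathbf 1$ be the constant function. In the next lemma, $N$ plays the role of a degree.

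\begin{lemma}\label{lem:tail}
Let $N$ be a positive semidefinite operator on $L^2(\rho)$ such that
\[
\|e^N\mathbf 1\|\le5\qquad\text{and}\qquad\|e^NM_ue^{-N}\|\le5\quad\text{for all }u\in\cH_0 .
\]
Let $\Pi_D$ be the spectral projection of $N$ onto $[0,D]$, where $D\ge1$. Then $\|h-\Pi_Dh\|_{L^2(\rho)}\le C^L\omega_L(D)$ for every $h\in\cH_L$.
\end{lemma}

\begin{proof}
Put $A_h(\theta)=e^{i\theta N}M_he^{-i\theta N}$. For real $\theta$ and $h\in\cH_l$, this is Hermitian with norm at most one. It is linear in $h$ and equals the identity for $h=\mathbf 1$. Since unitary conjugation commutes with the functional calculus,
\begin{equation}\label{eq:conj}
A_{h_+}(\theta)=(A_h(\theta))_+ .
\end{equation}
Write $\tau=\tau(D)$. With suprema over $h\in\cH_l$ and real $|\theta|\le2/D$, define
\[
\alpha_l=\sup\|A_h(\theta)-A_h(0)\|,\qquad
\beta_l=\sup\|A_h(\theta)-2A_h(0)+A_h(-\theta)\|.
\]

\emph{Step 1: affine functions.} For $u\in\cH_0$, the map $A_u$ is entire and bounded on horizontal strips. By the hypothesis and its adjoint, its norm is at most $5$ on the lines $\operatorname{Im}\theta=\pm1$. The three-lines theorem gives the same bound between them. By Cauchy's estimates, $\|A_u'\|\le5$ and $\|A_u''\|\le10$ on the real line. Thus $\alpha_0\le10/D$ and $\beta_0\le40/D^2$.

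\emph{Step 2: hidden layers.} Constants cancel in both differences, and the coefficients in each layer have $\ell_1$ norm at most one. It therefore suffices to bound the differences for $h_+$ with $h\in\cH_l$. By \eqref{eq:conj}, Lemma~\ref{lem:matrix}(a) and induction,
\[
\alpha_l\le10(C_1\tau)^l/D .
\]
For second differences, set $A=A_h(0)$ and $E=A_h(\theta)-A$. Then $\|E\|\le\alpha_l$, $\|A-E\|\le3$ and $\|A_h(-\theta)-(A-E)\|\le\beta_l$. The two parts of Lemma~\ref{lem:matrix} give
\[
\beta_{l+1}\le2\alpha_l+C_1\tau\max\{\beta_l,D^{-2}\}.
\]
Since $\tau\le2D$, we obtain $\beta_1\le100C_1/D$. Induction then yields
\[
\beta_l\le100\,l\,C_1(C_1\tau)^{l-1}/D\qquad(l\ge1).
\]

\emph{Step 3: the tail.} Let $h\in\cH_L$, $A_\pm=A_h(\pm\theta)$, $A_0=M_h$ and $v_\pm=e^{\pm i\theta N}\mathbf 1$. Then $A_\pm v_\pm=e^{\pm i\theta N}h$, so
\[
2(\cos\theta N-I)h=(A_+-2A_0+A_-)\mathbf 1+\sum_\pm(A_\pm-A_0)(v_\pm-\mathbf 1)+A_0(v_+-2\cdot\mathbf 1+v_-),
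\]
where in this display the subscripts $\pm$ refer to the sign of $\theta$. Because $x\le e^x$ and $x^2\le e^x$ for $x\ge0$, we have $\|v_\pm-\mathbf 1\|\le5|\theta|$ and $\|v_+-2\cdot\mathbf 1+v_-\|\le5\theta^2$. Hence, for $|\theta|\le2/D$,
\[
\|2(I-\cos\theta N)h\|\le\beta_L+20\alpha_L/D+20/D^2\le C^L\omega_L(D).
\]
Average the vector on the left over $\theta\in[0,2/D]$. On the eigenspace of $N$ with eigenvalue $x>D$, the averaged operator acts as the scalar $2\big(1-\frac{\sin(2x/D)}{2x/D}\big)\ge1$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}(i) and (ii)}

Rescale so that $B=1$, and let $\varepsilon$ be the bound of Lemma~\ref{lem:tail}. We first construct approximants in $L^2(\rho)$ for an arbitrary finitely supported $\rho$.

\emph{Polynomials.} Let $V_j\subset L^2(\rho)$ consist of the polynomials of degree at most $j$, with $V_{-1}=\{0\}$. These spaces eventually equal $L^2(\rho)$. Let $N$ act as $j$ on $V_j\ominus V_{j-1}$, so that $N\mathbf 1=0$. For $u\in\cH_0$, the Hermitian operator $M_u$ maps $V_j$ into $V_{j+1}$ and is therefore block tridiagonal. Each of its three block diagonals has norm at most one. Thus $\|e^NM_ue^{-N}\|\le1+e+e^{-1}\le5$. By Lemma~\ref{lem:tail}, $\Pi_Dh$ is a polynomial of degree at most $D$ within $\varepsilon$ of $h$ in $L^2(\rho)$.

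\emph{The RKHS.} Since $k_0(x,y)=\sum_{j\ge0}2^{-j-1}\langle x,y\rangle^j$, the squared norm of $g\in\HH_{k_0}$ is the least value of $\sum_j2^{j+1}\|T_j\|^2$ over representations $g(x)=\sum_j\langle T_j,x^{\otimes j}\rangle$, with Euclidean norms on tensors. Hence $\|\mathbf 1\|_{\HH_{k_0}}\le\sqrt2$, and multiplication by $\langle w,\cdot\rangle$ has norm at most $\sqrt2\|w\|$. A function $u\in\cH_0$ has $\|w\|\le\Lambda$ and $|b|\le1+\Lambda$, so multiplication by $u$ has norm at most $3\Lambda$ on $\HH_{k_0}$.

Let $\iota:\HH_{k_0}\to L^2(\rho)$ be restriction, after complexifying, and let $\Sigma=\iota\iota^*$. The map $\iota$ is onto because polynomials interpolate, and it is a contraction because $k_0(x,x)\le1$. Thus $0\prec\Sigma\preceq I$. The least RKHS norm of an extension of $g\in L^2(\rho)$ is $\|\Sigma^{-1/2}g\|$. It follows that
\[
\|\Sigma^{-1/2}\mathbf 1\|\le\sqrt2,\qquad\|\Sigma^{-1/2}M_u\Sigma^{1/2}\|\le3\Lambda .
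\]
Put $s=1/\log(3\Lambda)\in(0,1)$ and $N=-\frac s2\log\Sigma$. Then $\|e^N\mathbf 1\|\le\sqrt2$. The three-lines theorem, applied to $z\mapsto\Sigma^{-z/2}M_u\Sigma^{z/2}$, gives $\|e^NM_ue^{-N}\|\le(3\Lambda)^s=e$. So Lemma~\ref{lem:tail} applies, and
\[
\|\Sigma^{-1/2}\Pi_Dh\|=\|e^{N/s}\Pi_Dh\|\le e^{D/s}=(3\Lambda)^D .
\]

\emph{Uniform approximation.} Let $G$ be either the real polynomials of degree at most $D$ or the ball of radius $(3\Lambda)^D$ in the real space $\HH_{k_0}$. Let $S'\subset S$ be finite, and let $\xi$ be a signed measure on $S'$ with $|\xi|(S')=1$. Taking $\rho=|\xi|$ above, and taking real parts, gives $g\in G$ with $\int(h-g)\,d\xi\le\varepsilon$. The restriction of $G$ to $S'$ is closed and convex. By the separation theorem, a single $g\in G$ therefore satisfies $\max_{S'}|h-g|\le\varepsilon$.

The set of such $g$ is compact in $C(S)$. For the RKHS ball this follows from the Arzel\`a--Ascoli theorem. For polynomials it holds once $S'$ is large enough to determine them on $S$. These nonempty compact sets decrease as $S'$ grows, so they have a common element. \qed

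\emph{Proof of Corollary~\ref{cor:learn}.} By part (ii), the best risk in the RKHS ball exceeds that in $\cH_L$ by at most $C^L\omega_L(D)$. Since $k_0(x,x)\le1$, the ball has Rademacher complexity $O(6^D/\sqrt n)$. Symmetrization and contraction bound the expected estimation error by a constant multiple of this \citep{bartlett}. For the last claim, take $D=C_L\varepsilon^{-1}(\log\log\varepsilon^{-1})^{L-1}$. \qed

\section{Lower bound for approximation}

Call a family $(\nu_\theta)_{\theta\in[-1,1]}$ of probability measures \emph{degree-preserving} if, for every polynomial $P$, the function $\theta\mapsto\int P\,d\nu_\theta$ is a polynomial of degree at most $\deg P$. This property passes to products $\nu_\theta^{\otimes M}$, because monomials factor. It also passes to mixtures $\int\nu_y\,m_\theta(dy)$ when $(m_\theta)$ is a degree-preserving family on $[-1,1]$.

\subsection{Amplifying a slope}

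\begin{lemma}\label{lem:amp}
Let $J\ge4$ be an integer and $Q=2^J$. There are $\lambda\in[\frac1{3\pi}\log(J/2),J]$ and $b_0\in[0,1]$ with the following property. For every $s\in(0,1]$ there is a degree-preserving family $(m_{s,\theta})$, with $m_{s,\theta}$ supported in $\{|y|\le(s+|\theta|)/2\}$, such that
\[
\Big|\int|y|\,m_{s,\theta}(dy)-\frac{sb_0+\lambda\theta}2\Big|\le\frac{CQ^3\theta^2}s\qquad\text{for }|\theta|\le\frac s{8Q}.
\]
\end{lemma}

\begin{proof}
Let $a_i=2^{-i}$ for $1\le i\le J$. Let $T_{ij}=1/(\pi(j-i))$ for $i\ne j$ and $T_{ii}=0$. Hilbert's inequality gives $\|T\|\le1$. Define
\[
A=\begin{pmatrix}\operatorname{diag}(a)&0\\0&-\operatorname{diag}(a)\end{pmatrix},\qquad
E=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix},\qquad v=\frac{(1,\dots,1)^\top}{\sqrt{2J}} .
\]
Let $m_{s,\theta}$ be the spectral measure of $(sA+\theta E)/2$ at the unit vector $v$. It has the stated support. Its $j$th moment is $2^{-j}\langle v,(sA+\theta E)^jv\rangle$, which has degree at most $j$ in $\theta$. Moreover,
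\[
\int|y|\,m_{s,\theta}(dy)=\frac s2\,\varphi(\theta/s),\qquad\varphi(t)=\langle v,|A+tE|v\rangle .
\]

The absolute value extends holomorphically off the imaginary axis, as $z$ or $-z$. Enclose $[Q^{-1},\frac12]$ and its reflection in two contours of bounded length at distance $1/(2Q)$ from these intervals. For complex $|t|\le1/(4Q)$, the resolvent of $A+tE$ has norm at most $4Q$ on the contours. By the Cauchy integral formula, $\varphi$ extends holomorphically to this disc with $|\varphi|\le CQ$. Hence
\[
|\varphi(t)-\varphi(0)-\varphi'(0)t|\le CQ^3t^2\qquad\text{for real }|t|\le1/(8Q).
\]
Differentiating the integral formula multiplies each entry of $E$ by the divided difference of $|\cdot|$ at the corresponding eigenvalues of $A$. Therefore
\[
\varphi'(0)=\frac1J\sum_{i\ne j}\frac1{\pi(j-i)}\cdot\frac{a_i-a_j}{a_i+a_j}.
\]
Each summand lies between $1/(3\pi|i-j|)$ and $1$, and $\sum_{j\ne i}|i-j|^{-1}\ge\log(J/2)$ for each $i$. Take $\lambda=\varphi'(0)$ and $b_0=\varphi(0)$.
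\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}(iii)}

Throughout, $D$ is large in terms of $L$, and implied constants may depend on $L$. Set
\[
J=\big\lfloor\tfrac12\,4^{-L}\log_2D\big\rfloor,\qquad Q=2^J,\qquad M=D^4,\qquad s_l=Q^{4^{L-l}}/D\quad(0\le l\le L-1).
\]
Let $\lambda$ and $b_0$ come from Lemma~\ref{lem:amp}, and put $\lambda_l=(\lambda/6)^l$. Then
\[
s_l\le D^{-1/2},\qquad D^{c_L}\le Q\le D^{1/2},\qquad\lambda_l\le J^L\le Q,\qquad\lambda\ge c\,\tau(D).
\]

\emph{Step 1: a network with a large effective slope.} For each $l\le L-1$ we construct $F_l\in\cH_l$ in $M^{l+1}$ variables and a degree-preserving family $\nu^l_\theta$ on $\{-1,1\}^{M^{l+1}}$ such that
\begin{equation}\label{eq:slope}
\int|F_l-\lambda_l\theta|\,d\nu^l_\theta=O\Big(\frac1{QD}\Big)\qquad\text{uniformly for }|\theta|\le s_l .
\end{equation}
For $l=0$, take $M$ independent signs with mean $\theta$ and let $F_0$ be their average. The error is at most $M^{-1/2}=D^{-2}$.

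Suppose the construction is complete for some $l\le L-2$. Define
\[
\bar\nu_\theta=\int\nu^l_y\,m_{s_l,\theta}(dy),\qquad\nu^{l+1}_\theta=\bar\nu_\theta^{\otimes M},\qquad
F_{l+1}=\frac13\Big(\frac1M\sum_{i=1}^M|F_l(x^{(i)})|-\frac{\lambda_ls_lb_0}2\Big),
\]
where $x^{(1)},\dots,x^{(M)}$ are the blocks of variables. The new family is degree-preserving. Since $|F_l|=(F_l)_++(-F_l)_+$ and $\lambda_ls_l\le1$, we have $F_{l+1}\in\cH_{l+1}$.

Let $|\theta|\le s_{l+1}$ and write $n=4^{L-l-1}\ge4$. Then $s_{l+1}/s_l=Q^{-3n}\le1/(8Q)$, so the estimate of Lemma~\ref{lem:amp} applies. Its error is at most $CQ^{3-2n}/D\le CQ^{-5}/D$. The measure $m_{s_l,\theta}$ is supported in $[-s_l,s_l]$, where \eqref{eq:slope} holds. Consequently,
\[
\int|F_l|\,d\bar\nu_\theta=\lambda_l\int|y|\,m_{s_l,\theta}(dy)+O\Big(\frac1{QD}\Big)
=\frac{\lambda_ls_lb_0}2+3\lambda_{l+1}\theta+O\Big(\frac1{QD}\Big).
\]
The average over $M$ independent blocks is within $M^{-1/2}$ of this mean in $L^1$. This proves \eqref{eq:slope} for $l+1$.

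\emph{Step 2: reduction to one variable.} Let $f=|F_{L-1}|/2$. This is a member of $\cH_L$ in $M^L=D^{4L}$ variables. Suppose $P$ has degree at most $D$ and approximates $f$ on the Boolean cube with error $\varepsilon\le1$. Then $\bar P(\theta)=\int P\,d\nu^{L-1}_\theta$ has degree at most $D$, satisfies $|\bar P|\le2$ on $[-1,1]$, and obeys
\[
\Big|\bar P(\theta)-\frac{\lambda_{L-1}}2|\theta|\Big|\le\varepsilon+O\Big(\frac1{QD}\Big)\qquad\text{for }|\theta|\le Q^4/D .
\]

Fix a nonzero, real, even Schwartz function $\chi$ whose Fourier transform is nonnegative and supported in $\{2\le|t|\le3\}$. From $|u|=\pi^{-1}\int_\R(1-\cos tu)t^{-2}dt$ we get
\[
I:=\int|u|\chi(u)\,du=-\frac1\pi\int\widehat\chi(t)\,t^{-2}dt\ne0 .
\]
The function $u\mapsto\bar P(\sin(u/D))$ has all its frequencies in $[-1,1]$, so its integral against $\chi$ vanishes. Split this integral at $|u|=Q^4$. Since $Q\ge D^{c_L}$, the tail of $\chi$ contributes less than any fixed power of $1/D$. Therefore
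\[
0=\frac{\lambda_{L-1}}{2D}\big(I+O(D^{-2})\big)+O\Big(\varepsilon+\frac1{QD}\Big).
\]
For large $D$, this forces $\varepsilon\ge c_L\lambda_{L-1}/D\ge c_L\omega_L(D)$. \qed

\section{Proofs of the inheritance bounds}

\begin{lemma}\label{lem:compare}
There is a universal $\beta\in(0,1)$ with the following property. If $\xi$ is a signed measure on the unit ball of $\R^p$ with zero total mass, $|\xi|(\R^p)\le2$ and $\|\xi\|_\kappa\le\eta\le1$, then $\|\xi\|_{k_0}\le C\eta^\beta$, where $k_0$ is taken with $B=1$.
\end{lemma}

\begin{proof}
Let $F_j(t)=\int x^{\otimes j}e^{-t\|x\|^2}\xi(dx)$. We have $\|\xi\|_\kappa^2=-\frac12\iint\|x-y\|\,d\xi\,d\xi$ and $r=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-tr^2})t^{-3/2}dt$ for $r\ge0$. Expanding $e^{2t\langle x,y\rangle}$ gives
\[
\|\xi\|_\kappa^2=\frac1{4\sqrt\pi}\int_0^\infty\sum_{j\ge0}\frac{(2t)^j}{j!}\|F_j(t)\|^2\,t^{-3/2}dt .
\]
Fix $j\ge1$. Since $(2t)^j\ge j!$ for $t\ge j$, it follows that $\int_1^2\|F_j(jt)\|^2dt\le C\sqrt j\,\eta^2$.

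For a real unit tensor $T$, consider the entire function $U(z)=\int_1^z\langle F_j(jt),T\rangle\,dt$. It satisfies $|U|\le Ce^{4j}$ on $\{|z|\le4\}$ and $|U|\le Ce^{4j}\eta$ on $[1,2]$. In the disc $\{|z|<4\}$ slit along $[1,2]$, the harmonic measure of the slit is at least a universal $\beta_0\in(0,1)$ at all points with $|z|\le\frac12$. The two-constants theorem gives $|U|\le Ce^{4j}\eta^{\beta_0}$ at these points. Cauchy's estimate for $U'(0)$, followed by a supremum over $T$, yields
\[
\|F_j(0)\|\le Ce^{4j}\eta^{\beta_0}.
\]
Also $\|F_j(0)\|\le2$, so $\|F_j(0)\|^2\le C\|F_j(0)\|^{1/8}\le Ce^{j/2}\eta^{\beta_0/8}$. Since $F_0(0)=0$ and $e^{1/2}<2$,
\[
\|\xi\|_{k_0}^2=\sum_{j\ge1}2^{-j-1}\|F_j(0)\|^2\le C\eta^{\beta_0/8}.\qedhere
\]
\end{proof}

\emph{Proof of Theorem~\ref{thm:inherit}.} We show that
\begin{equation}\label{eq:signed}
\Big|\int h\,d\xi\Big|\le C_0^L\omega_L(D)\quad\text{whenever}\quad\xi(S)=0,\quad|\xi|(S)\le2,\quad\|\xi\|_\kappa\le\sqrt B\,\Lambda^{-D}.
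\end{equation}
The theorem is the case $\xi=\mu_1-\mu_0$. Rescale so that $B=1$, and put $D'=\beta D/6$. If $D'<1$, then $\omega_L(D)\ge\beta/6$ and the claim follows from $|h|\le1$. Otherwise apply Theorem~\ref{thm:approx}(ii) with $D'$. By Lemma~\ref{lem:compare} and $3\Lambda\le\Lambda^3$,
\[
\Big|\int h\,d\xi\Big|\le2C^L\omega_L(D')+C\Lambda^{3D'-\beta D}\le\frac{12}\beta C^L\omega_L(D)+C\,2^{-\beta D/2}.
\]
The last term is $O(1/D)$, which proves \eqref{eq:signed}. \qed

\emph{Proof of Corollary~\ref{cor:ext}.} For (a), apply Theorem~\ref{thm:inherit} conditionally on $Y=y$, using $\DC(Z,R\mid Y=y)\le\DC(Z,R\mid Y)/\pi_y$.

For (b), let $\xi(dr)=\E[(u(Z)-\E u(Z))\mathbf 1\{R\in dr\}]$. This measure has zero mass, and $|\xi|(S)\le2$ because $|u(z)|\le\sqrt{\kappa(z,z)}\le1$ for $\|z\|\le1$. Testing the tensor-product formula for $\DC$ on functions $u\otimes g$ gives $\|\xi\|_\kappa\le\dcov(Z,R)/2$. Now apply \eqref{eq:signed}.

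For (c), let $g_1=(h-t+\gamma)_+-(h-t)_+$ and $g_2=(h-t)_+-(h-t-\gamma)_+$. Since $(h+b)/3\in\cH_L$ for $|b|\le2$, both $g_1/6$ and $g_2/6$ belong to $\cH_{L+1}$. Apply Theorem~\ref{thm:inherit} to them and use
\[
\mathbf 1\{h>t+\gamma\}\le g_2/\gamma\le\mathbf 1\{h>t\}\le g_1/\gamma\le\mathbf 1\{h>t-\gamma\}.\tag*{\qed}
\]

\section{Proofs of the optimality results}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (i).} Let $n=\lceil4D\rceil$ and $m=n^{4L}$, and take $f$ from Theorem~\ref{thm:approx}(iii) at degree $n$. By duality, there is a signed measure $\psi$ on $\{-1,1\}^m$ of total variation norm $2$ that annihilates all polynomials of degree at most $n$ and satisfies $\int f\,d\psi\ge2c_L\omega_L(n)$. Its positive and negative parts $\psi_1$ and $\psi_0$ are probability measures.

For large $D$ we have $p\ge D^{9L}\ge4m^2$, so $b:=\lfloor p/m\rfloor\ge\sqrt p\ge4$. Form $m$ disjoint blocks of $b$ coordinates. Independently for each block $j$, choose a uniform coordinate $i_j$ and a uniform sign $\sigma_j$. Let $\mu_z$ be the law on $\{-1,1\}^p$ under which $(\sigma_jx_{i_j})_{j\le m}$ has law $\psi_z$ and the remaining coordinates are independent uniform signs. For every choice, the head $f((\sigma_jx_{i_j})_{j\le m})$ lies in $\cH_L$ and has disparity $\int f\,d\psi$.

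Let $\xi=\mu_1-\mu_0$, and let $\Phi$ be the feature map of $k$. For $T\subset\{1,\dots,p\}$, put
\[
x^T=\prod_{i\in T}x_i,\qquad\widehat\xi(T)=\int x^Td\xi,\qquad\widehat\Phi(T)=2^{-p}\sum_{x\in\{-1,1\}^p}x^T\Phi(x).
\]
Then $\int\Phi\,d\xi=\sum_T\widehat\xi(T)\widehat\Phi(T)$, and Parseval's identity gives $\sum_T\|\widehat\Phi(T)\|^2\le1$. The coefficient $\widehat\xi(T)$ is at most $2$ in absolute value. It vanishes unless $|T|>n$ and every coordinate of $T$ was chosen, and the latter event has probability at most $b^{-|T|}$. The random signs make distinct coefficients orthogonal. Therefore
\[
\E\|\xi\|_k^2=\sum_T\E[\widehat\xi(T)^2]\,\|\widehat\Phi(T)\|^2\le4b^{-n-1}\le p^{-2D}.
\]
Some choice thus has $\|\xi\|_k\le p^{-D}$, and $\omega_L(n)\ge\omega_L(D)/5$. The matching upper bound is Theorem~\ref{thm:inherit}.

\emph{Part (ii).} By Bernstein's theorem, the uniform error of degree-$n$ approximation to $t_+$ on $[-1,1]$ is at least $c/n$. Duality gives probability measures $\psi_0,\psi_1$ on $[-1,1]$ with equal moments up to order $n$ such that $\psi=\psi_1-\psi_0$ satisfies $\int t_+\,d\psi\ge c/n$. Let $V$ be uniform on $(p-1)^{-1/2}\{-1,1\}^{p-1}$, and let $\mu_z$ be the law of $(t/8,V/2)$ with $t\sim\psi_z$ independent of $V$. The head $(r_1)_+$ belongs to every $\cH_L$ and has disparity at least $c/n$.

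Let $a=\|V-V'\|/2$ for an independent copy $V'$. Then
\[
\|\mu_1-\mu_0\|_\kappa^2=-\tfrac12\,\E\iint\sqrt{a^2+(t-t')^2/64}\ d\psi(t)\,d\psi(t').
\]
Hoeffding's inequality gives $\PP(a<\frac12)\le e^{-(p-1)/8}$. When $a\ge\frac12$, expand the square root in powers of $(t-t')^2/(64a^2)\le\frac14$. The terms of order at most $n$ integrate to zero. Hence $\|\mu_1-\mu_0\|^2_\kappa\le C4^{-n}+Ce^{-p/8}$. Taking $n=\lceil C\log(1/\eta)\rceil$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Constants here may depend on $p$, so the factor $\sqrt B$ is immaterial. For a compactly supported signed measure of zero mass, the Fourier formula of \citet{szekely} reads
\begin{equation}\label{eq:fourier}
\|\xi\|_\kappa^2=c_p\int|\widehat\xi(t)|^2\,\|t\|^{-p-1}dt .
\end{equation}

\emph{Upper bound.} Every $h\in\cH_L$ is a difference of two convex $1$-Lipschitz functions on $\R^p$. This holds for $\cH_0$. It is preserved by the activation, because $(f-g)_+=\max\{f,g\}-g$. It is also preserved by combinations with $\ell_1$ norm at most one, after exchanging the two convex parts wherever a coefficient is negative. So it suffices to treat a convex $1$-Lipschitz $f$ with $f(0)=0$.

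Multiply $f$ by a fixed smooth, compactly supported cutoff equal to one on $S$, and call the product $F$. The Hessian of $f$ is a positive semidefinite matrix of measures. By integration by parts, its trace has mass at most $C_p$ on the support of the cutoff. Thus $\nabla F$ has supremum norm and total variation at most $C_p$, which gives
\[
\|\nabla F(\cdot+y)-\nabla F\|_{L^2}^2\le C_p\|y\|.
\]
Apply Plancherel's identity and average over $\|y\|\le1/T$ to obtain $\int_{\|t\|\ge T}\|t\|^2|\widehat F|^2\le C_p/T$. Since $p\ge3$, summing over dyadic shells yields
\[
\int_{\|t\|\le T}\|t\|^{p+1}|\widehat F(t)|^2dt\le C_pT^{p-2}\qquad(T\ge1).
\]
Fix a Schwartz function $\phi$ with integral one and Fourier transform supported in the unit ball. Let $F_T$ be the convolution of $F$ with $T^p\phi(T\cdot)$. Then $\|F-F_T\|_\infty\le C_p/T$. By \eqref{eq:fourier} and the Cauchy--Schwarz inequality,
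\[
\Gamma(f)\le C_p\big(T^{-1}+\eta\,T^{(p-2)/2}\big).
\]
Take $T=\eta^{-2/p}$.

\emph{Lower bound.} Choose a smooth $g$ supported in $(-1,1)$ with $g^{(2p)}(0)\ne0$, and scale it so that $\chi=g^{(2p+2)}$ has $\int|\chi|=2$. Then $\widehat\chi$ vanishes to order at least $2p+2$ at zero, and $\int u_+\chi(u)\,du=g^{(2p)}(0)\ne0$. Let $\phi$ be a smooth probability density supported in the ball of radius $\frac12$ in $\R^{p-1}$. For $0<\delta\le\frac12$, put
\[
\xi(dr)=\delta^{-1}\chi(r_1/\delta)\,\phi(r_2,\dots,r_p)\,dr .
\]
Its positive and negative parts are probability measures on $S$, under which $(r_1)_+$ has disparity $c_p\delta$. By \eqref{eq:fourier} and $\|t\|\ge|t_1|$,
\[
\|\xi\|_\kappa^2\le C_p\int_\R|\widehat\chi(\delta t_1)|^2\,|t_1|^{-p-1}dt_1=C_p\,\delta^p .
\]
Take $\delta=c_p\eta^{2/p}$. \qed

\end{document}
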